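# The asymptotic minimax risk of modified treatment policies under network interference with a known exposure law

Claude

*Autonomous unpublished manuscript*

## Abstract

A small change to every exposure in a network can move the exposure summary of a well-connected unit far into the tail of its distribution. We determine when the mean outcome under such a modified treatment policy can still be estimated. We assume bounded, Lipschitz, unit-specific response functions and a known exposure law, generated smoothly by Gaussian innovations that each reach at most $n^{1-\kappa}$ of the $n$ units. The minimax absolute error then equals a single measure of practical positivity violation, up to $O((\log n)^{-1/3})$, and weights obtained from one concave program attain it. This holds for every policy when the summary is smooth and of fixed dimension, and for sufficiently smooth policies when no summary is specified. For additive shifts of Gaussian exposures with a scalar linear summary, we express the risk through expected Gaussian maxima. On symmetric networks, the largest estimable shift is then the Gaussian width of the standardized summaries. Exact density ratio weights can fail at an arbitrarily small fraction of this threshold.

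## 1 Introduction

An investigator who studies a continuous exposure often wants to know what would happen if every unit's exposure changed by a stated amount. **Modified treatment policies** (MTPs) formalize this question (Díaz Muñoz and van der Laan, 2012; Haneuse and Rotnitzky, 2013). Balkus, Delaney and Hejazi (2024) extended them to networks, where each outcome depends on a summary of neighboring exposures. Their estimators reweight units by a density ratio. Their theory requires a bounded estimating function and a maximum degree of order $o(\sqrt n)$.

These requirements are demanding because a small shift can be a large intervention. Suppose a unit responds to the sum of $K$ independent exposures of variance one. Adding $\delta$ to each exposure moves that sum by $\delta\sqrt K$ standard deviations. For Gaussian exposures, the density ratio has second moment $\exp(\delta^2K)$. The issue arises in practice: the commuting network analyzed by Balkus et al. has 1,652 units and median degree 594.

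Those authors name two open difficulties. Density ratios become unstable at high degree, and the form of the summary must be known. For the first, they suggest that balancing weights might help. A prior question underlies both: *on a given network, which policies can be evaluated by any method at all?*

**Contributions.** We answer this question when the exposure law is known and smooth, responses are bounded and Lipschitz, and each source of randomness reaches at most $n^{1-\kappa}$ units.

Firstly, we find the asymptotic minimax risk, including its constant, and an estimator that attains it (Theorem 1). Consistent estimation is possible exactly when no response function with a sizeable policy mean can, with appreciable probability, vanish on the whole sample. The result covers arbitrary MTPs with smooth summaries of fixed dimension. It also covers sufficiently smooth MTPs with no specified summary.

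Secondly, we evaluate this risk for additive shifts of Gaussian exposures with a scalar linear summary (Theorem 2). On symmetric networks there is a sharp threshold at the Gaussian width. Below any fixed fraction of it, an explicit estimator converges at a polynomial rate, even for discontinuous responses (Theorem 3).

Thirdly, we show that density ratio weighting can miss this threshold by an arbitrarily large factor (Proposition 1). Finally, we show that the restriction on reach cannot simply be removed (Proposition 2).

**Outline.** Section 2 reviews earlier work. Section 3 gives the model, the estimator and the main theorem. Section 4 treats additive shifts, Section 5 gives two examples, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Background

We observe covariates $\mathbf L$, exposures $\mathbf A$ and outcomes $\mathbf Y$ on $n$ units. The network has adjacency matrix $\mathbf F$, and $F_i$ denotes the neighbors of unit $i$. All statements condition on $\mathbf F$ and $\mathbf L$. The network, exposure law and policy may change with $n$. We write $Z$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$.

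### 2.1 Induced Modified Treatment Policies

In the structural causal model of van der Laan (2014) and Ogburn et al. (2022),
$$Y_i=f_Y(A_i^s,L_i^s,\varepsilon_{Y_i}),$$
where $A_i^s$ and $L_i^s$ summarize the exposures and covariates around unit $i$. An MTP replaces each $A_j$ by $d(A_j,L_j)$. The *induced MTP* of Balkus et al. (2024) then recomputes the summaries, giving $A_i^{s\circ d}$.

Their positivity assumption requires the new summaries to lie in the support of the old ones. For Gaussian exposures this holds for every shift, however large. It therefore cannot say which shifts are estimable from $n$ units.

### 2.2 Positivity and Minimax Risk Under Interference

For independent observations, Chatterjee and Diaconis (2018) show that importance sampling needs a sample size roughly exponential in the Kullback–Leibler divergence. Koo et al. (2026) use Lipschitz conditions to bound MTP effects when positivity fails. Minimax weighting for linear functionals goes back to Donoho (1994); see also Kallus (2020) and Armstrong and Kolesár (2021). Chen, Valiant and Valiant (2020) optimize linear estimators under a known, dependent sampling scheme.

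Under interference, inverse probability weighting is the standard tool (Aronow and Samii, 2017). Loomba and Eckles (2026) give sufficient conditions for consistent off-policy weighting on networks. Karwa, Airoldi and Rubin (2026) describe the exponential cost of degree for fixed-exposure effects. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) develop minimax theory for network experiments, in which treatment is binary and the investigator chooses the design. To our knowledge, no earlier result gives a necessary and sufficient condition for estimating an MTP mean on a given network under a given exposure law.

## 3 Methodology

### 3.1 Model and Assumptions

Write $V_i$ and $V_i^d$ for $A_i^s$ and $A_i^{s\circ d}$, rescaled so that $V_i$ has fluctuations of order one. We assume
$$Y_i=m_i(V_i)+e_i,\qquad \mathbb E[\mathbf e\mid\mathbf A]=0,\qquad \mathbb E[\mathbf e\mathbf e^\top\mid \mathbf A]\preceq C_0I .$$
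The response $m=(m_1,\dots,m_n)$ belongs to the class $\mathcal M$ in which each $m_i$ is 1-Lipschitz and $|m_i|\le1$. The target and its minimax risk are
$$\psi_n(m)=\frac1n\sum_{i=1}^n\mathbb E\,m_i(V_i^d),\qquad R_n=\inf_{\hat\psi}\sup\mathbb E|\hat\psi-\psi_n(m)| .$$
The infimum is over all estimators. The supremum is over $m\in\mathcal M$ and the permitted noise laws.

Responses differ between units because the outcome regression may depend arbitrarily on $L_i^s$. If $f_Y$ is itself bounded and Lipschitz, one can also condition on the outcome errors and take $\mathbf e=0$. Their dependence is then unrestricted.

We represent $\mathbf A$ as a known one-to-one function of a vector of **innovations** $G\sim N(0,I_n)$. For independent continuous exposures, $G_j$ is the normal score of $A_j$. For jointly Gaussian exposures, $G$ is the whitened exposure vector. Fix $\kappa\in(0,1]$, and let $\mathcal L=\Delta-g\cdot\nabla$ be the Ornstein–Uhlenbeck generator.

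**A1 (Limited reach).** Each $V_i$ is a $C_0$-Lipschitz function of $P_iG$, where the $P_i$ are orthogonal projections satisfying
$$\Big\|\frac1n\sum_{i=1}^nP_i\Big\|_{\rm op}\le n^{-\kappa}.$$

With independent exposures, $P_i$ can select the coordinates in $F_i\cup\{i\}$. The norm bound then reads $K_{\max}+1\le n^{1-\kappa}$, where $K_{\max}$ is the maximum degree. This permits networks in which every two units have a common neighbor.

**A2 (Smooth summary or smooth policy).** One of the following holds.

(a) Each $V_i$ has dimension at most $C_0$ and bounded continuous second derivatives in $G$, and $\mathbb E\max_i|\mathcal LV_i|\le C_0\sqrt{\log n}$.

(b) $V_i=P_iG$, and $V_i^d$ has a density $r_i$ relative to the law of $V_i$. The Fisher informations $J_i=\mathbb E[|\nabla r_i(V_i)|^2/r_i(V_i)]$ satisfy $n^{-1}\sum_i\sqrt{J_i}\le C_0\sqrt{\log n}$.

Case (a) places no condition on the MTP, which need not be invertible or satisfy positivity. It holds for standardized linear summaries of Gaussian exposures, since then $\mathcal LV_i=-V_i$. It also holds for $V_i=(A_i,|F_i|^{-1/2}\sum_{j\in F_i}A_j)$ when exposures are independent, with densities on a bounded interval that are uniformly bounded below and have uniformly bounded continuous derivatives. In that case $\mathcal LV_i$ is a normalized sum of independent, centered, sub-Gaussian terms.

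Case (b) is the model with no specified summary. Each outcome may be any bounded Lipschitz function of the innovations in its neighborhood. With independent exposures, it covers a fixed MTP of bounded Fisher information when degrees are $O(\log n)$. It also covers Gaussian shifts with $\delta^2K_{\max}=O(\log n)$.

Below, $C$ and $c$ denote positive constants that depend only on $\kappa$ and $C_0$ unless stated otherwise.

### 3.2 The Positivity Deficit

Call a response *hidden* in a sample if $m_i(V_i)=0$ for every $i$. On that event, $m$ and $-m$ generate the same data. Hence, for any fixed noise law, every estimator has worst-case risk at least
$$\alpha_n'=\sup_{m\in\mathcal M,\ m\ge0}\psi_n(m)\,\mathbb P(m\text{ is hidden}).\tag{1}$$
A more tractable quantity is the **positivity deficit**
$$\alpha_n=\sup_{m\in\mathcal M,\ m\ge0}\Big\{\psi_n(m)-\mathbb E\max_i m_i(V_i)\Big\}.$$
It is the most by which the policy mean can exceed the expected largest response in the sample. It depends on the joint law of the summaries, whereas density ratios depend only on their marginal laws.

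### 3.3 Asymptotically Minimax Estimation

For $|\rho|<1$ and an independent copy $G^\circ$ of $G$, define
$$T_\rho u(g)=\mathbb E\,u\big(\rho g+\sqrt{1-\rho^2}\,G^\circ\big).$$
Set $\beta=(\log n)^2$ and $\tau=(\log n)^{-5/6}$. Estimation has three steps.

1. Over all $h=(h_1,\dots,h_n)$ with $h_i$ 1-Lipschitz and $h_i\le1$, maximize the concave function
$$D(h)=\psi_n(h)-\frac1\beta\,\mathbb E\log\Big(1+\sum_ie^{\beta h_i(V_i)}\Big).$$
2. For a maximizer $h^*$, form the weights
$$w_i(G)=\frac{e^{\beta h_i^*(V_i)}}{1+\sum_je^{\beta h_j^*(V_j)}} .$$
3. Average these weights over small perturbations of the innovations, and apply them to the observed outcomes:
$$\hat\psi_n=\sum_{i=1}^n(T_{e^{-\tau}}w_i)(G)\,Y_i .$$

Steps 1 and 2 resemble entropy balancing (Hainmueller, 2012) and entropic optimal transport (Cuturi, 2013). Here balance is sought for each unit, on average over exposure draws.

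**Theorem 1 (Asymptotic minimax risk).** *Assume A1 and A2, and put $\epsilon_n=(\log n)^{-1/3}$. Then*
$$|R_n-\alpha_n|+|R_n-\alpha_n'|\le C\epsilon_n .$$
*Moreover, for every $m\in\mathcal M$ and every permitted noise law,*
$$\mathbb E\big(|\hat\psi_n-\psi_n(m)|-\alpha_n\big)_+\le C\epsilon_n.\tag{2}$$
*In particular, a uniformly consistent estimator exists if and only if $\alpha_n\to0$, and in that case $\hat\psi_n$ is one.*

Under these assumptions, hidden responses are therefore the only obstacle to consistent estimation. The interval $\hat\psi_n\pm(\alpha_n+\sqrt{\epsilon_n})$ has coverage tending to one uniformly. The optimal value in Step 1 gives $\alpha_n$ to within $C/\log n$.

The difficulty lies in the variance. Weights that are balanced on average may, in each sample, fall on a few strongly dependent units. We show that Step 1 forces the weighted mean to be *noise sensitive*, meaning that a small perturbation of the innovations decorrelates it. Step 3 then averages many nearly uncorrelated estimates from the same sample. The argument adapts the hypercontractive method of Talagrand (1994) and Benjamini, Kalai and Schramm (1999); see also Cordero-Erausquin and Ledoux (2012) and Chatterjee (2014).

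## 4 Results: Additive Shifts of Gaussian Exposures

Suppose that $\mathbf A$ is Gaussian, with any mean and any nonsingular covariance. Let $A_i^s=\sum_jF_{ij}A_j$ be a nonconstant weighted sum, and let the MTP add $\delta_j$ to $A_j$.

Take $V_i=S_i$, the summary standardized to mean zero and variance one. Then $V_i^d=S_i+t_i$ for constants $t_i$. Changing the sign of $S_i$ if needed, assume $t_i\ge0$. Let $\Omega$ be the correlation matrix of the summaries and $\lambda_n$ its largest eigenvalue. Assumption A2(a) holds, and A1 holds when
$$\lambda_n\le n^{1-\kappa}.\tag{3}$$

Call the problem *symmetric* if all $t_i$ equal a common $t$ and $\Omega$ is invariant under a transitive group of permutations. An example is a vertex-transitive network with i.i.d. exposure errors and a common shift. The **Gaussian width** is $\omega_n=\mathbb E\max_iS_i$.

### 4.1 The Largest Estimable Shift

Define $\Gamma(x)=\mathbb E\min\{(x+Z)_+,1\}$, which increases from 0 to 1.

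**Theorem 2 (Gaussian width threshold).** *In this setting, under (3),*
$$R_n=\sup\Big\{\frac1n\sum_i\Gamma(t_i-b_i):\ b\in(-\infty,\infty]^n,\ \mathbb E\max_i(S_i-b_i)\le0\Big\}+o(1).\tag{4}$$

*(i) A uniformly consistent estimator exists if and only if, for every $\eta\in(0,1)$,*
$$\min_{|B|\ge\eta n}\ \mathbb E\max_{i\in B}(S_i-t_i)\longrightarrow+\infty.\tag{5}$$

*(ii) In a symmetric problem, $R_n=\Gamma(t-\omega_n)+o(1)$. This remains true if all units are known to share one response function.*

In a symmetric problem, the risk thus rises from 0 to 1 in a window of constant width around $t=\omega_n$.

For any network satisfying (3), and any $B$ with $|B|\ge\eta n$,
$$(1-o(1))\sqrt{2\log(n/\lambda_n)}\le\mathbb E\max_{i\in B}S_i\le\sqrt{2\log n}.\tag{6}$$
Consider a $K$-regular unweighted network with independent exposures of variance one and a common shift $\delta$. Here $\lambda_n=K$ and $t_i=\delta\sqrt K$. If $K=n^{o(1)}$, the threshold is $\delta\sim\sqrt{2\log n/K}$ for every such network. At polynomial degrees, it can also depend on how neighborhoods overlap.

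### 4.2 Estimation Below the Threshold

In a symmetric problem no optimization is needed. Fix $\eta\in(0,1)$ and put $\rho_0=1-\eta/2$. Let $w_i=n^{S_i}/\sum_jn^{S_j}$, and let $\bar w_i$ be the average of $T_\rho w_i$ over $\rho$ uniform on $[-\rho_0,\rho_0]$. With the density ratio $r(s)=e^{ts-t^2/2}$, define
$$\tilde\psi_n=\frac1n\sum_{i=1}^nr(S_i)\,\frac{\bar w_i}{\mathbb E[\bar w_i\mid S_i]}\,\mathbb I(|S_i|\le\rho_0\omega_n)\,Y_i .$$
The added ratio has conditional mean one, so it introduces no bias. It reduces a unit's weight when many other units also have large summaries.

**Theorem 3 (Polynomial rate without smoothness).** *In a symmetric problem satisfying (3), suppose $t\le(1-\eta)\omega_n$. There is $c=c(\kappa,\eta)>0$ such that, for all large $n$,*
$$\mathbb E|\tilde\psi_n-\psi_n(m)|\le n^{-c}$$
*for all measurable $m_i$ with $|m_i|\le1$ and all permitted noise laws.*

## 5 Illustrative Examples: Communities and Hubs

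### 5.1 Communities

Fix $0<\theta<\varrho<1$. Divide the units into $n^\theta$ cliques of equal size, with independent standard normal exposures and a common shift $\delta$. Each summary gives weight one to the unit's own exposure and a common positive weight to the others in its clique. Choose that weight so that summaries within a clique have correlation $\varrho$. This problem is symmetric and satisfies (3) with $\kappa=\theta$.

**Proposition 1.** *Let $t=\gamma\sqrt{2\log n}$, where*
$$\sqrt{\theta/\varrho}<\gamma<\sqrt{\theta\varrho}+\sqrt{(1-\theta)(1-\varrho)} .$$

*(i) For a small enough fixed $\eta$, the risk of $\tilde\psi_n$ decays polynomially.*

*(ii) The average density ratio $n^{-1}\sum_ir(S_i)$ tends to zero in probability. There is a common response with $\psi_n\to1$ for which, when $\mathbf e=0$, both $n^{-1}\sum_ir(S_i)Y_i$ and $\sum_ir(S_i)Y_i/\sum_ir(S_i)$ tend to zero in probability.*

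*(iii) If $V_i$ is instead the whole exposure vector of the clique, then $R_n\to1$.*

The interval for $\gamma$ is nonempty because $\theta<\varrho$. The ratio of its endpoints diverges as $\theta\to0$. For $\theta>1/2$, the example also satisfies $K_{\max}^2/n\to0$.

By (ii), the correction term of the one-step estimator vanishes for bounded outcomes and any bounded regression estimate. Knowing the density ratio then gives no protection against an incorrect regression, although the target is estimable. Part (iii) shows that knowing the summary can decide whether estimation is possible.

### 5.2 Hubs

Let $n=2^{D-1}$, and let $D$ of the units be hubs with independent standard normal exposures. Give the $n$ units the weight vectors $x_i\in\{\pm D^{-1/2}\}^D$ whose first entry is positive. Shift the first hub's exposure by $D/4$, so that $t_i=\sqrt D/4$. Here $\lambda_n=n/D$.

**Proposition 2.** *In this example (5) holds, but $\liminf R_n>0$.*

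Thus Theorem 2(i) fails if (3) is weakened to $\lambda_n=O(n/\log n)$.

## 6 Discussion

Under A1 and A2, practical positivity determines the asymptotic minimax risk of an induced MTP. This separates two explanations for unstable weights. When the deficit vanishes, the instability belongs to the method, and jointly calibrated weights remove it. When the deficit does not vanish, no method can be uniformly consistent, including Riesz regression and other balancing methods.

Several limitations remain. The upper bounds use a known exposure law. The lower bounds still apply when that law must be estimated, but we have not determined the additional cost. Smoothness is measured on the scale of the summary's fluctuations, and stronger assumptions, such as linearity, would permit extrapolation beyond our thresholds.

The remainder in Theorem 1 decays slowly, so the theorem does not give optimal rates when $\alpha_n$ is very small. We have not studied numerical performance. We also leave open the range between $\lambda_n=n^{1-\kappa}$ and $\lambda_n\asymp n/\log n$, and a geometric formula for $\alpha_n$ when no summary is specified.

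# Supplementary Material

## S1 Proof preliminaries

For a scalar or vector function $X$ of $G$, let $X_k$ be its Hermite component of degree $k$. Norms $\|\cdot\|_q$ are taken under the law of $G$. We use four standard facts.

1. $T_\rho X=\sum_k\rho^kX_k$. For Lipschitz $H$, $\|(\nabla H)_{k-1}\|_2^2=k\|H_k\|_2^2$. This gives the Poincaré inequality $\operatorname{Var}H\le\mathbb E|\nabla H|^2$.
2. For $0<|\rho|<1$, $\|T_\rho u\|_{1+\rho^{-2}}\le\|u\|_2$ and $\|T_\rho u\|_2\le\|u\|_{1+\rho^2}$ (Nelson, 1973).
3. If two jointly normal variables have correlation $a$, any square-integrable functions of them have correlation at most $|a|$ in absolute value (Gebelein, 1941).
4. Suppose a law has Fisher information $J$ relative to the standard normal law. Running the Ornstein–Uhlenbeck flow for time $\tau$ moves it by at most $\tau\sqrt J$ in quadratic Wasserstein distance (Otto and Villani, 2000).

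If $0\le w_i\le1$ and $\mathbb Ew_i\le1/n$, Fact 2 gives
$$\sum_i\|T_\rho w_i\|_2^2\le n^{-(1-\rho^2)/(1+\rho^2)}.\tag{S1}$$

Let $G'=\rho G+\sqrt{1-\rho^2}\,G^\circ$, so that $(G,G')$ is exchangeable. For bounded functions $w_i$ and $U_i$, with $u_i=T_\rho U_i$, we have the identity
$$\sum_i(T_\rho w_i)U_i=T_\rho\Big(\sum_iw_iu_i\Big)+\mathbb E\Big[\sum_iw_i(G')\{U_i(G)-u_i(G')\}\,\Big|\,G\Big].\tag{S2}$$
Each difference in braces has mean zero given $G'$.

**Lemma S1 (Low degrees are negligible).** *Let $0\le w_i(G)\le1$ and $\mathbb Ew_i\le1/n$. Let $\Pi_i$ be orthogonal projections of a Euclidean space with $\|n^{-1}\sum_i\Pi_i\|_{\rm op}\le n^{-\kappa}$. Suppose $X=\sum_iw_ia_i$, where $a_i(G)$ lies in the range of $\Pi_i$ and $|a_i|\le B$. With $k_0=\kappa\log n/\{4\log(4/\kappa)\}$,*
$$\sum_{k\le k_0}\|X_k\|_2^2\le B^2n^{-\kappa/4}.$$
*If also $X=\nabla H$ for a Lipschitz function $H$, then for every $|\rho|<1$,*
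$$\operatorname{Var}(T_\rho H)\le B^2n^{-\kappa/4}+|\rho|^{2k_0}\operatorname{Var}H,\tag{S3}$$
$$\operatorname{Var}H\le B^2n^{-\kappa/4}+\mathbb E|X|^2/k_0.\tag{S4}$$

*Proof.* Put $\sigma^2=\kappa/4$ and $q=1+\sigma^{-2}$, with conjugate exponent $q'$. Then $\|w_i\|_{q'}\le n^{-1+1/q}$. Let $\Theta$ be a vector function with $\|\Theta\|_2\le1$. Since $T_\rho$ is self-adjoint and commutes with $\Pi_i$, Hölder's inequality and Fact 2 give
$$\begin{aligned}
\mathbb E\langle T_\sigma X,\Theta\rangle
&=\sum_i\mathbb E\big[w_i\langle a_i,T_\sigma\Pi_i\Theta\rangle\big]\\
&\le B\sum_i\|w_i\|_{q'}\,\big\|T_\sigma|\Pi_i\Theta|\big\|_q\\
&\le Bn^{1/q}\Big(\frac1n\sum_i\|\Pi_i\Theta\|_2^2\Big)^{1/2}\le Bn^{1/q-\kappa/2}.
\end{aligned}$$
Because $1/q\le\kappa/4$, it follows that $\sum_k\sigma^{2k}\|X_k\|_2^2\le B^2n^{-\kappa/2}$. The first claim follows from $\sigma^{-2k_0}=n^{\kappa/4}$. For (S3) and (S4), split the Hermite expansion of $H$ at degree $k_0$ and apply Fact 1. ∎

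## S2 Calibration of the weights

Let $w_i$ be the weights of Section 3.3. Write $W(h)=\mathbb E\sum_iw_ih_i(V_i)$ and $\eta_n=\log(n+1)/\beta$. Also define
$$\Lambda_h=\frac1\beta\log\Big(1+\sum_ie^{\beta h_i(V_i)}\Big).$$

**Lemma S2.** *A maximizer $h^*$ exists, and*
$$\mathbb Ew_i\le\frac1n,\qquad\alpha_n-\eta_n\le D(h^*)\le\alpha_n,\qquad\sup_{m\in\mathcal M}|\psi_n(m)-W(m)|\le\alpha_n+\eta_n .$$

*Proof.* We have $D(h)\le\psi_n(h)$ and $h_i(v)\le\min\{1,h_i(0)+|v|\}$. Hence $h_i(0)$ is bounded below along a maximizing sequence. The Arzelà–Ascoli theorem gives a locally uniform subsequential limit. It is a maximizer, by Fatou's lemma for $\psi_n$ and bounded convergence for $\Lambda_h$.

Let $M_h=\max_ih_i(V_i)_+$, so that $M_h\le\Lambda_h\le M_h+\eta_n$. Every feasible $h$ has $h_+\in\mathcal M$, and therefore
$$D(h)\le\psi_n(h_+)-\mathbb EM_h\le\alpha_n .$$
Every nonnegative $m\in\mathcal M$ is feasible, so $D(h^*)\ge\alpha_n-\eta_n$.

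Take a feasible $h$ with $\psi_n(h)$ finite, and differentiate $D$ along the segment from $h^*$ to $h$. Differentiation under the expectation is valid because the $V_i$ are integrable. This gives
$$\psi_n(h)-W(h)\le\psi_n(h^*)-W(h^*).\tag{S5}$$
Choosing $h$ by subtracting one from $h_i^*$ alone yields $\mathbb Ew_i\le1/n$.

Next, $\beta\{\Lambda_{h^*}-\sum_iw_ih_i^*(V_i)\}$ is the entropy of the probability vector $(1-\sum_iw_i,w_1,\dots,w_n)$. It is at most $\log(n+1)$. The right side of (S5) is thus at most $D(h^*)+\eta_n$. Taking $h=\pm m$ proves the last claim. ∎

## S3 Proof of Theorem 1

**Upper bound.** Fix $m\in\mathcal M$. Put
$$\rho=e^{-\tau},\qquad U_i=m_i(V_i),\qquad u_i=T_\rho U_i,\qquad H=\sum_iw_iu_i .$$

*Noise.* By (S1), the term $\sum_i(T_\rho w_i)e_i$ has second moment at most $C_0n^{-\tanh\tau}\le C\epsilon_n^2$.

*Remainder.* Given $G'$, the Poincaré inequality bounds the standard deviation of $U_i(G)$ by $C_0\sqrt{1-\rho^2}$. Since $\sum_iw_i\le1$, the last term of (S2) has $L^1$ norm at most $C_0\sqrt{2\tau}\le C\epsilon_n$.

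*Variance.* With gradients taken in $G$, almost everywhere,
$$\nabla H=\sum_iw_i\big\{\nabla u_i+\beta(u_i-H)\nabla[h_i^*(V_i)]\big\}.$$
Both $u_i$ and $h_i^*(V_i)$ are $C_0$-Lipschitz functions of $P_iG$. The vector in braces therefore lies in the range of $P_i$ and has norm at most $C_0(1+2\beta)$. Lemma S2 supplies the remaining hypothesis of Lemma S1. As $|H|\le1$, (S3) gives
$$\operatorname{Var}(T_\rho H)\le C\beta^2n^{-\kappa/4}+e^{-2\tau k_0}\le C\epsilon_n^2 .$$
Together, these three bounds show that $\mathbb E|\hat\psi_n-\mathbb EH|\le C\epsilon_n$.

*Bias under A2(a).* The Lipschitz property of $m_i$ and the Poincaré inequality, applied to each coordinate of $V_i$, give
$$|u_i-U_i|\le C\sqrt\tau+|T_\rho V_i-V_i| .$$
Also $T_\rho V_i-V_i=\int_0^\tau T_{e^{-s}}\mathcal LV_i\,ds$. By Jensen's inequality,
$$|\mathbb EH-W(m)|\le C\sqrt\tau+\tau\,\mathbb E\max_i|\mathcal LV_i|\le C\epsilon_n .$$

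*Bias under A2(b).* Here $u_i=\tilde m_i(V_i)$, where $\tilde m_i$ is $m_i$ smoothed by $T_\rho$ on the range of $P_i$. Thus $\tilde m\in\mathcal M$ and $\mathbb EH=W(\tilde m)$. By Fact 4,
$$|\psi_n(\tilde m)-\psi_n(m)|\le\frac\tau n\sum_i\sqrt{J_i}\le C\epsilon_n .$$

In either case, Lemma S2 gives $|\mathbb EH-\psi_n(m)|\le\alpha_n+C\epsilon_n$. This proves (2), and hence $R_n\le\alpha_n+C\epsilon_n$.

**Lower bound.** Write $\Lambda=\Lambda_{h^*}$. Its gradient is $\sum_iw_i\nabla[h_i^*(V_i)]$, which has norm at most $C_0$. By (S4), $\operatorname{Var}\Lambda\le C/\log n$. Define
$$m_i^\dagger=(h_i^*-\mathbb E\Lambda-\epsilon_n)_+ .$$
Since $\Lambda\ge0$, this response belongs to $\mathcal M$. It is hidden whenever $\Lambda\le\mathbb E\Lambda+\epsilon_n$. Chebyshev's inequality and Lemma S2 give
$$\mathbb P(m^\dagger\text{ is not hidden})\le C\epsilon_n,\qquad\psi_n(m^\dagger)\ge D(h^*)-\epsilon_n\ge\alpha_n-C\epsilon_n.\tag{S6}$$
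With (1), this yields $R_n\ge\alpha_n'\ge\alpha_n-C\epsilon_n$. ∎

## S4 Additive shifts

Write $S_i=\langle x_i,G\rangle$ with $|x_i|=1$, and take $P_i=x_ix_i^\top$. Then $\|n^{-1}\sum_iP_i\|_{\rm op}=\lambda_n/n$, so Theorem 1 applies under (3).

### S4.1 Proof of Theorem 2

**Upper bound in (4).** Let $\varphi(G)=\max_im_i^\dagger(S_i)$, and let $p=\mathbb P(\varphi>0)\le C\epsilon_n$. This function is 1-Lipschitz, and its gradient vanishes almost everywhere on $\{\varphi=0\}$.

We use the rotation argument of Maurey and Pisier (Pisier, 1986). Put $G_s=G\cos s+G^\circ\sin s$. For each $s$, the vector $G_s$ and its derivative in $s$ are independent and standard normal. Hence
$$\mathbb E\sup_{0\le s\le\pi}\varphi(G_s)\le\mathbb E\varphi+\pi\sqrt{2/\pi}\;\mathbb E|\nabla\varphi|\le4p .$$
Along this path, $\langle x_i,G_s\rangle$ takes every value between $S_i$ and $-S_i$.

Define $b_i=\inf\{|v|:m_i^\dagger(v)\ge\sqrt{\epsilon_n}\}$, with $\inf\emptyset=\infty$. If $|S_i|\ge b_i$ for some $i$, the supremum above is at least $\sqrt{\epsilon_n}$. Markov's inequality gives
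$$p':=\mathbb P(|S_i|\ge b_i\text{ for some }i)\le4p/\sqrt{\epsilon_n}\to0.\tag{S7}$$
In particular, $\min_ib_i\to\infty$.

For $v>-b_i$, we have $m_i^\dagger(v)\le\sqrt{\epsilon_n}+\min\{(v-b_i)_+,1\}$. Also $\mathbb P(t_i+Z\le-b_i)\to0$ uniformly in $i$, because $t_i\ge0$. By (S6) and Theorem 1,
$$R_n\le\frac1n\sum_i\Gamma(t_i-b_i)+o(1).\tag{S8}$$

To make $b$ feasible, let $N=\max_i(S_i-b_i)_+$. The Poincaré inequality gives $(1-p')(\mathbb EN)^2\le\operatorname{Var}N\le p'$, so $\mathbb EN\to0$. The vector with entries $b_i+\mathbb EN$ satisfies the constraint in (4). Since $\Gamma$ is 1-Lipschitz, the upper bound follows.

**Lower bound in (4).** Take a feasible $b$ with some finite entry, and fix $\eta\in(0,1)$. Put $m_i(v)=\min\{(v-b_i-\eta)_+,1\}$.

The variable $\max_i(S_i-b_i)$ has mean at most zero and variance at most one. By Cantelli's inequality, $m$ is hidden with probability at least $\eta^2/2$. When $\mathbf e=0$, we have $\hat\psi_n=0$ on that event. Thus (2) implies
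$$\frac1n\sum_i\Gamma(t_i-b_i)-\eta\le\psi_n(m)\le\alpha_n+C\epsilon_n/\eta^2 .$$
This is uniform in $b$. Let $n\to\infty$ and then $\eta\to0$.

**Part (i).** Suppose (5) holds. For a feasible $b$ and a fixed $a$, let $B=\{i:b_i\le t_i+a\}$. Then $\mathbb E\max_{i\in B}(S_i-t_i)\le a$, so $|B|=o(n)$ uniformly in $b$. By (4), $\limsup R_n\le\Gamma(-a)$. Let $a\to\infty$.

If (5) fails, there are $\eta$ and $a$ such that, along a subsequence, some $B$ has $|B|\ge\eta n$ and $\mathbb E\max_{i\in B}(S_i-t_i)\le a$. Set $b_i=t_i+a$ on $B$ and $b_i=\infty$ elsewhere. Then (4) gives $R_n\ge\eta\Gamma(-a)-o(1)$ along that subsequence.

**Part (ii).** Let $I$ be uniform among the maximizers of $S_i$, and put $w_i=\mathbb P(I=i\mid G)$. Symmetry gives $\mathbb Ew_i=1/n$. Since $\nabla\max_iS_i=\sum_iw_ix_i$ almost everywhere, (S4) shows that $\operatorname{Var}(\max_iS_i)\to0$.

For the vector $b$ in (S7) and any fixed $\eta>0$,
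$$\frac1n\#\{i:b_i\le\omega_n-\eta\}=\mathbb P(b_I\le\omega_n-\eta)\le p'+\mathbb P(\max_iS_i<\omega_n-\eta)\to0 .$$
So (S8) gives $R_n\le\Gamma(t-\omega_n)+o(1)$.

Conversely, the common response $\min\{(v-\omega_n-\eta)_+,1\}$ is hidden with probability tending to one. The argument for (1), followed by $\eta\to0$, gives the matching lower bound using common responses only. ∎

### S4.2 Proof of (6)

The upper bound is the usual Gaussian maximal inequality. For the lower bound, fix $a\in(0,1)$. Since $\sum_j\Omega_{ij}^2\le\lambda_n$, each $i$ has at most $\lambda_n/a^2$ indices $j$ with $|\Omega_{ij}|>a$. Greedy selection finds at least $\eta a^2n/\lambda_n$ units in $B$ whose pairwise correlations are at most $a$. The Sudakov–Fernique inequality then gives the lower bound $(1-o(1))\sqrt{2(1-a)\log(n/\lambda_n)}$. Let $a\to0$. ∎

### S4.3 Proof of Theorem 3

Here $w_i$ denotes the weights of Section 4.2, and constants may depend on $\eta$. By (6), $\omega_n\asymp\sqrt{\log n}$.

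**Bias.** Conditioning on $S_i$ shows that the only bias comes from truncation. It is at most
$$\mathbb P(|t+Z|>\rho_0\omega_n)\le2\Phi(-\eta\omega_n/2)\le n^{-c}.$$

**Size of the multipliers.** Draw $I$ with probabilities $w_i(G)$, and put $M=S_I$. By symmetry, $I$ is uniform and independent of $M$. For every bounded function $f$, self-adjointness gives
$$\mathbb E[(T_\rho w_i)f(S_i)]=\frac1n\,\mathbb Ef\big(\rho M+\sqrt{1-\rho^2}\,Z\big).$$
Therefore $\pi(s)=n\phi(s)\mathbb E[\bar w_i\mid S_i=s]$ is the density of $\rho M+\sqrt{1-\rho^2}\,Z$ when $\rho$ is uniform on $[-\rho_0,\rho_0]$.

The entropy of $w$ is at most $\log n$, so $\mathbb E(\max_iS_i-M)\le1$. Also $\operatorname{Var}(\max_iS_i)\le1$. The Markov and Chebyshev inequalities give $\mathbb P(|M-\omega_n|\le6)\ge1/2$.

For $|s|\le\rho_0\omega_n$, the independent event $|\rho\omega_n-s|\le1$ has probability at least $1/(2\omega_n)$. On both events, $|\rho M-s|\le7$. Hence $\pi(s)\ge c/\omega_n$ on this range.

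It follows that the noiseless part of $\tilde\psi_n$ is $\sum_i\bar w_iU_i$, where
$$U_i=\frac{\phi(S_i-t)}{\pi(S_i)}\,\mathbb I(|S_i|\le\rho_0\omega_n)\,m_i(S_i),\qquad|U_i|\le C\sqrt{\log n}.$$
The noise has the same bounded multipliers, so its contribution is polynomially small by (S1). By Minkowski's inequality, it remains to bound the variance of $\sum_i(T_\rho w_i)U_i$ uniformly over $|\rho|\le\rho_0$.

**Variance.** Put $\rho_1=\sqrt{\rho_0}$ and $\rho_2=\rho/\rho_1$, so that $|\rho_2|\le\rho_1$. Let $z_i=T_{\rho_2}w_i$. Then $T_\rho w_i=T_{\rho_1}z_i$, $\sum_iz_i=1$ and $\mathbb Ez_i=1/n$. Apply (S2) with weights $z_i$ and parameter $\rho_1$.

Given $G'$, the correlation of $S_i$ and $S_j$ is $\Omega_{ij}$. By Fact 3 and Jensen's inequality, the last term of (S2) has second moment at most
$$C\log n\;\mathbb E\sum_{i,j}z_iz_j|\Omega_{ij}|\le C\log n\,\|T_{\rho_2}X\|_2,\qquad X=\sum_iw_i\,x_ix_i^\top,$$
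where matrices carry the Frobenius norm.

The unit vectors $x_ix_i^\top$ have Gram matrix $(\Omega_{ij}^2)$. Its row sums, and hence its operator norm, are at most $\lambda_n$. Lemma S1 therefore applies with the projections onto these vectors. Since $|X|\le1$,
$$\|T_{\rho_2}X\|_2^2\le n^{-\kappa/4}+\rho_1^{2k_0}\le n^{-c}.$$

For the first term of (S2), let $u_i=T_{\rho_1}U_i$ and $H=\sum_iz_iu_i$. Gaussian smoothing makes $\nabla u_i$ a multiple of $x_i$ with norm at most $C\sqrt{\log n}$. Moreover,
$$\sum_iu_i\nabla z_i=\rho_2\log n\sum_jx_j\Big\{u_jz_j-\sum_iu_iT_{\rho_2}(w_iw_j)\Big\}.$$
Because $\sum_iT_{\rho_2}(w_iw_j)=z_j$, the term in braces is at most $Cz_j\sqrt{\log n}$ in absolute value. Thus $\nabla H$ has the form required by Lemma S1, with weights $z_j$ and $B=C(\log n)^{3/2}$. By (S3), $\operatorname{Var}(T_{\rho_1}H)\le n^{-c}$ for large $n$. ∎

## S5 The examples

### S5.1 Proof of Proposition 1

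The summaries form a two-level generalized random energy model (Derrida, 1985). In law,
$$S_i=a\,\xi_{k(i)}+b\,\zeta_i,\qquad a=\sqrt\varrho,\quad b=\sqrt{1-\varrho},$$
where $k(i)$ is the clique of $i$ and all $\xi_k,\zeta_i$ are independent and standard normal. Put $\ell=\sqrt{2\log n}$, $x=\sqrt\theta\,\ell$ and $y=\sqrt{1-\theta}\,\ell$. The hypothesis says that $x/a<t<ax+by$, with both gaps of order $\ell$.

**Part (i).** Choose the clique with the largest $\x i_k$ and then its unit with the largest $\zeta_i$. This shows $\omega_n\ge(1-o(1))(ax+by)$, so Theorem 3 applies.

**Part (ii).** Let $\mathcal Z(u)=\sum_ie^{uS_i}$ and $L(u)=uax+y^2/2+u^2b^2/2$. With probability tending to one, $\max_k\xi_k\le x$. On that event, for $u\ge x/a$,
$$\sum_ke^{ua\xi_k}\le e^{(ua-x)x}\sum_ke^{x\xi_k},$$
and the last sum has mean $e^{x^2}$. Markov's inequality, applied to this sum and then conditionally on $\xi$, gives
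$$\log\mathcal Z(u)\le L(u)+O_P(1).$$
In particular, $n^{-1}\sum_ir(S_i)=O_P(e^{-(ta-x)^2/2})\to0$.

The two bounds on $t$ imply that $y-tb$ is positive and of order $\ell$. The top clique has $\xi_k=x-o_P(\ell)$. It contains $\exp\{y^2/2-t^2b^2/2-o_P(\ell^2)\}$ units with $\zeta_i\ge tb$. Hence $\log\mathcal Z(t)\ge L(t)-o_P(\ell^2)$.

For $\nu>0$, the normalized weight of the units with $S_i\ge t-\nu\ell$ is therefore at most
$$e^{-\nu\ell(t-\nu\ell)}\frac{\mathcal Z(t+\nu\ell)}{\mathcal Z(t)}\le\exp\Big[-\nu\ell\big\{a(ta-x)-\tfrac32\nu\ell\big\}+o_P(\ell^2)\Big].$$
This tends to zero for a small fixed $\nu$. The response $\min\{(v-t+\nu\ell)_+,1\}$ has $\psi_n\to1$, while both weighted means tend to zero.

**Part (iii).** The standardized clique totals are $n^\theta$ independent standard normal variables. With probability tending to one, none exceeds $x$. The MTP shifts each by $\delta n^{(1-\theta)/2}$, which is at least $t>x/a$ by the Cauchy–Schwarz inequality.

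Let each response be the excess of its standardized clique total over $x$, truncated to $[0,1]$. This response belongs to $\mathcal M$, is hidden with probability tending to one, and has $\psi_n\to1$. Apply (1), and note that the zero estimator has risk at most one. ∎

### S5.2 Proof of Proposition 2

Write $G\in\mathbb R^D$ for the hub exposures, and put $t=\sqrt D/4$. Note that $n^{-1}\sum_ix_ix_i^\top=I/D$.

By the Sauer–Shelah lemma, for large $D$, any set $B$ with $|B|\ge\eta n$ realizes all sign patterns on some set of at least $0.4D$ coordinates. Select a unit in $B$ that matches the signs of $G$ there, without using the other coordinates of $G$. This gives
$$\mathbb E\max_{i\in B}S_i\ge0.4\sqrt{2D/\pi}>0.31\sqrt D,$$
so (5) holds.

For the lower bound on $R_n$, take $\mathbf e=0$ and draw $\xi\sim N(0,I_D)$ independently of the exposures. For $\vartheta\in\{0,1\}$, define a prior on $\mathcal M$ by
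$$m_i(v)=\tfrac14(1-|v-t|)_+\tanh\big(\vartheta v/t+\langle\xi,x_i\rangle\big).$$

Given $G$, the outcomes depend on $(\vartheta,\xi)$ only through $\xi+\vartheta G/t$. Since $|G|/t\to4$ in probability, the two mixture laws of the data are at total variation distance at most $2\Phi(2)-1+o(1)$. This is bounded away from one.

The gradient of $\psi_n(m)$ in $\xi$ has the form $n^{-1}\sum_ic_ix_i$ with $|c_i|\le1$, so its squared norm is at most $1/D$. By the Poincaré inequality, $\psi_n(m)$ has prior variance at most $1/D$. Its prior mean is zero when $\vartheta=0$. When $\vartheta=1$, the mean converges to
$$\tfrac14\,\mathbb E(1-|Z|)_+\;\mathbb E\tanh(1+Z)>0 .$$
If $R_n\to0$ along a subsequence, the two priors could be distinguished with vanishing error. This contradicts the total variation bound. ∎
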